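# Testing Noisy Unitary Channels Without the Inverse, at an Additive Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test the noise of a $d$-dimensional black-box gate without using its inverse or any description of it. The tester has ideal control operations, including Haar-random unitaries, and an ancilla of dimension $3\le K\le d+1$. Only queries are counted. Under the depolarizing noise assumption, $O(d/K+1/\varepsilon)$ queries distinguish a perfect gate from one that is $\varepsilon$-far in the diamond distance. Among testers that do not depend on the gate, this is optimal whenever $K\ge\sqrt d$ or $\varepsilon\le K/d$. In particular, for $\varepsilon\le1/d$, two ancilla qubits recover the $\Theta(1/\varepsilon)$ complexity available with a perfect inverse. Such testers need $\Omega(\sqrt d/\varepsilon)$ queries if they measure completely after every query. We also attain the optimal tolerant complexity $\Theta(\varepsilon_2/(\varepsilon_2-\varepsilon_1)^2)$ when $\varepsilon_2$ is below a small constant times $K/d$. With no assumption on the channel, $O((d/K)^3+1/\varepsilon)$ queries decide whether it is unitary or has entanglement infidelity at least $\varepsilon$ with every unitary.

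---

Fault-tolerance thresholds are stated in the diamond distance [1], and certifying an $n$-qubit gate in that distance generally takes exponentially many queries [2–4]. Ghosh, Jackson and Datta showed that depolarizing noise is an exception: $\Theta(1/\varepsilon)$ queries suffice in every dimension $d=2^n$ [5]. Their tester undoes the target $U$, either by a rotated measurement or by a second black box. They asked whether access to $U^\dagger$ is necessary for this complexity. Inverses are known to be essential for several other tasks [6, 7].

A tester that cannot use $U^\dagger$, or a description of $U$, can still compare the black box with itself. With a second $n$-qubit register, the swap test does this [8]. Without quantum memory, even distinguishing a unitary from complete depolarization is exponentially hard [9–11].

Between these extremes, the standard methods pay a *multiplicative* price. With a $K$-dimensional ancilla, the partial swap test [12, 13] catches a fault with probability of order $K/d$, and so costs $d/(K\varepsilon)$. Randomized measurements [14], applied after $1/\varepsilon$ consecutive queries, cost $\sqrt d/\varepsilon$. For the purity of states, the tradeoff $\min\{\sqrt d,d/K\}$ is optimal when the memory is reset after every two copies [12, 13, 15], and exponential hardness survives without resets [16]. One can instead learn $U$ to accuracy of order $\sqrt\varepsilon$ [17] and invert the estimate, but this reaches $O(1/\varepsilon)$ only for $\varepsilon=O(d^{-4})$.

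In this Letter, we show that for gates the price of a small memory is *additive*. Our tester runs the black box in trials of $O(d/K)$ queries. It never rejects a perfect gate, and it catches a single fault at a random position in a trial with constant probability. The mechanism is a swap test between two outputs whose times of extraction are kept in superposition. We prove matching lower bounds in the regimes listed in Table I, and extend the tester to arbitrary noise. Table II compares it with earlier methods.

| Noise | Access | Task | Queries | Optimal when |
|---|---|---|---|---|
| Depolarizing | $K$-memory | Standard (Th. 1) | $O(d/K+1/\varepsilon)$ | $K\ge\sqrt d$ or $\varepsilon\le K/d$ |
| Depolarizing | $K$-memory | Tolerant, $\varepsilon_2\le c_0K/d$ (Th. 2) | $O(\varepsilon_2/(\varepsilon_2-\varepsilon_1)^2)$ | throughout this range |
| Arbitrary | $K$-memory | Unitarity, infidelity (Th. 3) | $O((d/K)^3+1/\varepsilon)$ | $\varepsilon\le(K/d)^3$ |
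| Arbitrary | $K$-memory | Unitarity, diamond (Th. 3) | $O((d/K)^3+d/\varepsilon)$ | $K\ge d^{2/3}$ |
| Depolarizing | Individual measurements | Standard or tolerant (Th. 4) | $\Omega(\sqrt d/(\varepsilon_2-\varepsilon_1))$ | lower bound only |

**Table I.** Results for testers that do not depend on $U$, at constant error probability. Here $3\le K\le d+1$, and $c_0>0$ is an absolute constant.

| Method | Uses $U^\dagger$ | Ancilla dimension | Queries |
|---|---|---|---|
| Undo the target [5] | Yes | 1 | $\Theta(1/\varepsilon)$ |
| Randomized measurements [14] | No | 1 | $O(\sqrt d/\varepsilon)$ |
| Learn, then invert [17] | No | 1 | $O(d^2/\sqrt\varepsilon+1/\varepsilon)$ |
| Partial swap test [12, 13] | No | $K$ | $O(d/(K\varepsilon))$ |
| This Letter | No | $K$ | $O(d/K+1/\varepsilon)$ |

**Table II.** What each method gives for standard testing under depolarizing noise.

The analysis uses first-return amplitudes from the theory of monitored quantum walks [18–20]. Compressing a unitary to a small subspace by feedback also underlies transducers [21]. The new step is to use the commutativity of two successive returns as a test for noise.

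*Preliminaries*: Let $d\ge2$, $\mathcal N_U(\rho)=U\rho U^\dagger$, and
$$\mathcal N_\lambda(\rho)=(1-\lambda)\rho+\lambda\,\mathrm{Tr}(\rho)\,\mathbb I/d,\qquad\lambda\in[0,1].$$
We call the second branch a *fault*. The diamond distance is $d_\diamond(\mathcal M,\mathcal N)=\|\mathcal M-\mathcal N\|_\diamond$, and [5]
$$d_\diamond(\mathcal N_U\circ\mathcal N_\lambda,\mathcal N_U)=2\lambda(1-d^{-2})\in[3\lambda/2,\,2\lambda].\tag{1}$$
For a channel $\mathcal B$ with Kraus operators $B_j$, the entanglement infidelity with the nearest unitary is
$$\iota(\mathcal B)=1-\max_U\sum_j|\mathrm{Tr}\,U^\dagger B_j|^2/d^2 .$$
We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

*The problem*: A tester that knows $U$ and may apply arbitrary operations can apply $U^\dagger$ for free. We therefore formalize $U$-only access by requiring one procedure that works for every $U$.

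**Problem 1** ($U$-only Depolarizing Testing). Given forward queries to $\mathcal B=\mathcal N_U\circ\mathcal N_\lambda$, with $U$ and $\lambda$ unknown, decide the following with error probability at most $\delta\le1/3$.

- **P1.1** *Standard testing:* $H_0:\lambda=0$ versus $H_1:d_\diamond(\mathcal B,\mathcal N_U)\ge\varepsilon$, where $0<\varepsilon<1$.
- **P1.2** *Tolerant testing:* $H_0:d_\diamond(\mathcal B,\mathcal N_U)\le\varepsilon_1$ versus $H_1:d_\diamond(\mathcal B,\mathcal N_U)\ge\varepsilon_2$, where $0\le\varepsilon_1<\varepsilon_2<1$.

A solution also solves the problem of Ref. [5]. We write $\lambda_1,\lambda_2$ for the strengths corresponding to $\varepsilon_1,\varepsilon_2$ under Eq. (1), so $\lambda_2\le2/3$.

**Problem 2** (Unitarity Testing). Given forward queries to an arbitrary channel $\mathcal B$ on $\mathbb C^d$ and $0<\varepsilon<1/2$, decide with error probability at most $\delta$ whether $\mathcal B$ is unitary or

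- **P2.1** $\iota(\mathcal B)\ge\varepsilon$;
- **P2.2** $d_\diamond(\mathcal B,\mathcal N_U)\ge\varepsilon$ for every $U$.

*Access Models*: In the *$K$-memory model*, the tester holds the $d$-dimensional system, a $K$-dimensional ancilla, and unlimited classical memory and randomness. Between queries it applies any instrument to the system and ancilla, chosen according to earlier outcomes. Neither register need ever be reset, so one query's output may enter the next coherently.

The *individual-measurement model* is the full-access model of Ref. [5]. The ancilla has any finite dimension, and inputs and POVMs are chosen adaptively. Only classical information passes from one query to the next.

In both models the tester's own operations are noiseless.

*Results*: Put $q=K-1$. The system has basis $|1\rangle,\dots,|d\rangle$. The ancilla has basis $|0\rangle,|1\rangle,\dots,|q\rangle$, where $|0\rangle$ means *empty*. In either register, the span of $|1\rangle,\dots,|q\rangle$ is the *port*, with projector $P$. On the system, let $Q=\mathbb I-P$.

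Let $M_+$ and $M_-$ project onto the symmetric and antisymmetric subspaces of the tensor product of the two ports. Define
$$M_\circ=Q\otimes\mathbb I+\sum_{y=1}^q|1\rangle\langle y|\otimes|y\rangle\langle0| .\tag{2}$$
Since $Q|1\rangle=0$, we have $M_\circ^\dagger M_\circ=\mathbb I-P\otimes P$. Thus $\{M_\circ,M_+,M_-\}$ is an instrument.

The second term of Eq. (2) moves the content of the port into an empty ancilla and restarts the system. Both terms belong to one Kraus operator, so the tester does not learn when this transfer happens.

> **Algorithm 1** One trial, with $T=\lceil Cd/q\rceil$ rounds
>
> 1. Draw independent Haar-random unitaries $V,V'$ on $\mathbb C^d$. Prepare $|1\rangle\otimes|0\rangle$.
> 2. For $t=1,\dots,T$:
>    - Apply $V'$, the black box, and $V$ to the system.
>    - Apply the instrument $\{M_\circ,M_+,M_-\}$.
>    - On outcome $-$, stop and return *flag*. On outcome $+$, stop and return *pass*.
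> 3. Return *pass*.

For $\mathcal B=\mathcal N_U\circ\mathcal N_\lambda$, each round applies $\mathcal N_W\circ\mathcal N_\lambda$ with $W=VUV'$ Haar-random. The flag probability is therefore a polynomial $R(\lambda)$ that does not depend on $U$.

**Lemma 1** (One Trial). *Algorithm 1 never flags a unitary channel. There are absolute constants $C\ge1$ and $0<c\le1$ such that, for all $2\le q\le d$ and $\lambda\in[0,1]$,*
$$c\min\{1,\lambda T\}\le R(\lambda)\le\lambda T .\tag{3}$$

*Proof.* Without noise, the component of the system that first reaches the port $j$ rounds after a start is
$$s_j=P(WQ)^{j-1}W|1\rangle .$$
To stop in round $t$, the system must reach the port in some round $j$, restart, and reach it again $t-j$ rounds later. The vector on which $M_\pm$ act is therefore
$$\sum_{j=1}^{t-1}s_{t-j}\otimes s_j .\tag{4}$$
Exchanging the registers only reverses the order of summation. So this vector is symmetric, and $M_-$ annihilates it. A flag thus requires a fault, which gives the upper bound. The lower bound is proved in Appendix B 1. ∎

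**Theorem 1** (Standard Tester, Optimality). *For $3\le K\le d+1$, a $K$-memory tester solves P1.1 with*
$$O\big((d/K+1/\varepsilon)\log(1/\delta)\big)$$
*queries and no type-I error. For every $K\ge1$, every $K$-memory tester for P1.1, even with two-sided error, needs*
$$\Omega\big(\min\{\sqrt d,\,d/K\}+1/\varepsilon\big)$$
*queries. At constant $\delta$ the bounds match whenever $K\ge\sqrt d$ or $\varepsilon\le K/d$.*

*Proof.* Run $L$ independent trials and return $H_1$ if any is flagged. Under $H_1$ we have $\lambda\ge\varepsilon/2$. By Lemma 1, $L=\lceil\ln(1/\delta)/(c\min\{1,\varepsilon T/2\})\rceil$ suffices. The number of queries is at most $LT=O((T+1/\varepsilon)\log(1/\delta))$. The two terms of the lower bound are proved in Appendices C 1 and C 2. ∎

**Theorem 2** (Tolerant Tester, Optimality). *There is an absolute constant $c_0>0$ such that, for $3\le K\le d+1$ and $\varepsilon_2\le c_0K/d$, a $K$-memory tester solves P1.2 with*
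$$O\big(\varepsilon_2\log(1/\delta)/(\varepsilon_2-\varepsilon_1)^2\big)$$
*queries. At constant $\delta$ this is optimal, even among testers that know $U$ and have unlimited quantum memory.*

*Proof.* The flag probability is multilinear in the fault probabilities of the $T$ rounds and takes values in $[0,1]$. Hence $|R''|\le2T^2$. Lemma 1 gives $R'(0)\ge cT$, so $R'\ge cT/2$ on $[0,c/(4T)]$. Beyond this interval, Lemma 1 gives $R\ge c^2/4$.

Choose $c_0$ so that $\lambda_2T\le c^2/4$, and put $p_i=R(\lambda_i)$. Then $R\le p_1$ under $H_0$ and $R\ge p_2$ under $H_1$. Moreover,
$$p_2\le\lambda_2T,\qquad p_2-p_1\ge cT(\lambda_2-\lambda_1)/2 .$$
Compare the fraction of flagged trials with $(p_1+p_2)/2$. By the Chernoff bound, $O(p_2\log(1/\delta)/(p_2-p_1)^2)$ trials suffice. Each costs at most $T$ queries, and the factors of $T$ cancel. The lower bound is in Appendix C 2. ∎

The same trial detects noise that is not depolarizing.

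**Theorem 3** (Arbitrary Noise). *For $3\le K\le d+1$, a $K$-memory tester with no type-I error solves P2.1 with $O\big(((d/K)^3+1/\varepsilon)\log(1/\delta)\big)$ queries, and P2.2 with $O\big(((d/K)^3+d/\varepsilon)\log(1/\delta)\big)$ queries. At constant $\delta$, the first bound is optimal for $\varepsilon\le(K/d)^3$ and the second for $K\ge d^{2/3}$, even among testers with unlimited quantum memory.*

*Proof.* Write $\iota=\iota(\mathcal B)$. Appendix B 2 proves three facts.

(a) If $\iota\le c/(16T^2)$, Algorithm 1 flags with probability at least $c\iota T/8$.

(b) A two-query test flags with probability at least $q\iota/(8d)$ and never flags a unitary.

(c) Some unitary $U$ has $d_\diamond(\mathcal B,\mathcal N_U)\le3d\iota$.

Run $O(\lceil1/(\varepsilon T)\rceil\log(1/\delta))$ trials and $O(T^3\log(1/\delta))$ two-query tests, and reject on any flag. By (a) and (b), this solves P2.1. By (c), replacing $\varepsilon$ with $\varepsilon/(3d)$ solves P2.2. The lower bounds are in Appendix C 2. ∎

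Finally, the additive law cannot be obtained with individual measurements, however small $\varepsilon$ is.

**Theorem 4** (Individual Measurements, Lower Bound). *Every adaptive, ancilla-assisted tester with individual measurements needs at least $\sqrt d/(9(\varepsilon_2-\varepsilon_1))$ queries for P1.2. In particular, it needs $\sqrt d/(9\varepsilon)$ queries for P1.1.*

*Proof.* For one query, increasing $\lambda$ has the same effect as letting $U$ diffuse on the unitary group, and diffusion preserves the Haar measure. For $N$ queries, the two effects differ by a martingale of size $O(N/\sqrt d)$. Appendix C 3 gives the calculation. ∎

*Conclusion and Discussion*: The answer to the question of Ref. [5] depends on how the queries are connected. With individual measurements, losing the inverse and the description of $U$ multiplies the cost of standard testing by $\Omega(\sqrt d)$. With sequential queries and two ancilla qubits, it adds only $O(d)$ queries. A $K$-dimensional ancilla reduces this to $O(d/K)$. Sequential access gives no saving when $U$ can be undone [5], but here it saves a factor $\Omega(\sqrt d)$ for $\varepsilon\le1/d$.

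Our bounds do not match everywhere. For $K<\sqrt d$ and $\varepsilon>K/d$, the complexity of P1.1 lies between the orders $\sqrt d+1/\varepsilon$ and $\min\{d/K,\sqrt d/\varepsilon\}$. We do not determine the tolerant complexity for $\varepsilon_2>c_0K/d$, or whether the exponent 3 in Theorem 3 can be lowered to 1.

We have not optimized the constants or the gate count. The unitaries $V,V'$ need not be known to the tester, and a perfect gate is never flagged as long as they are the same in every round. Whether simple circuits can replace them, and how noisy controls affect the test, are the main practical questions.

## References

[1] D. Aharonov and M. Ben-Or, SIAM J. Comput. **38**, 1207 (2008).

[2] O. Fawzi, N. Flammarion, A. Garivier, and A. Oufkir, COLT 2023, arXiv:2303.01188.

[3] S. Jeon and C. Oh, *On the query complexity of unitary channel certification*, arXiv:2507.17254.

[4] K. Chen, Q. Wang, and Z. Zhang, *Strict hierarchy for quantum channel certification to unitary*, arXiv:2604.26900.

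[5] H. Ghosh, A. Jackson, and A. Datta, *Unitary channel testing under a depolarizing noise assumption*, arXiv:2606.10730.

[6] E. Tang and J. Wright, *Amplitude amplification and estimation require inverses*, arXiv:2507.23787.

[7] R. R. Allen, M. C. Caro, Y. Chen, T. Gur, and A. Lowe, *The power of time reversal in Hamiltonian property testing*, arXiv:2610.04996.

[8] H. Buhrman, R. Cleve, J. Watrous, and R. de Wolf, Phys. Rev. Lett. **87**, 167902 (2001).

[9] D. Aharonov, J. Cotler, and X.-L. Qi, Nat. Commun. **13**, 887 (2022).

[10] S. Chen, J. Cotler, H.-Y. Huang, and J. Li, FOCS 2021, arXiv:2111.05881.

[11] K. Chen, Q. Wang, P. Long, and M. Ying, IEEE Trans. Inf. Theory **69**, 5116 (2023).

[12] S. Chen, W. Gong, and Q. Ye, *Optimal tradeoffs for estimating Pauli observables*, FOCS 2024.

[13] W. Gong, J. Haferkamp, Q. Ye, and Z. Zhang, *On the sample complexity of purity and inner product estimation*, arXiv:2410.12712.

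[14] A. Anshu, Z. Landau, and Y. Liu, *Distributed quantum inner product estimation*, STOC 2022.

[15] Z. Li, M. Liu, C. Tian, S. Qin, and J. C. S. Lui, *Optimal sample complexity of purity estimation and purest state identification with limited quantum memory*, arXiv:2611.36429.

[16] S. Arunachalam and L. Schatzki, *Optimal stabilizer testing and learning with limited quantum memory*, arXiv:2607.02444.

[17] J. Haah, R. Kothari, R. O'Donnell, and E. Tang, *Query-optimal estimation of unitary channels in diamond distance*, FOCS 2023.

[18] F. A. Grünbaum, L. Velázquez, A. H. Werner, and R. F. Werner, Commun. Math. Phys. **320**, 543 (2013).

[19] J. Bourgain, F. A. Grünbaum, L. Velázquez, and J. Wilkening, Commun. Math. Phys. **329**, 1031 (2014).

[20] P. Sinkovicz, Z. Kurucz, T. Kiss, and J. K. Asbóth, Phys. Rev. A **91**, 042108 (2015).

[21] A. Belovs, S. Jeffery, and D. Yolcu, *Taming quantum time complexity*, Quantum **8**, 1444 (2024).

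[22] P. Diaconis and S. N. Evans, Trans. Amer. Math. Soc. **353**, 2615 (2001).

[23] T. Schuster, J. Haferkamp, and H.-Y. Huang, *Random unitaries in extremely low depth*, arXiv:2407.07754.

[24] A. W. Harrow, *Approximate orthogonality of permutation operators, with application to quantum information*, arXiv:2309.00715.

[25] O. Akresh and J. Beckey, *Tight bounds for purity and product testing from partial transposition*, arXiv:2608.27217.

[26] A. Carignan-Dugas, M. Alexander, and J. Emerson, Quantum **3**, 173 (2019).

[27] O. Regev and L. Schiff, *Impossibility of a quantum speed-up with a faulty oracle*, ICALP 2008.

[28] J. Lee and C. Wadhwa, *Optimal purity estimation with incoherent measurements*, arXiv:2609.40248.

## Appendix A: Lemmas

### 1. First returns

For a unitary $W$ and $|z|<1$, define
$$\Lambda(z)=P(\mathbb I-zWQ)^{-1},\qquad S(z)=z\Lambda(z)WP,\qquad s(z)=S(z)|1\rangle=\sum_{j\ge1}z^js_j .$$
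The function $S$ is the first-return generating function of Refs. [18, 19], and the renewal equation used below is standard there. Write $\langle\cdot\rangle_\nu$ for the average over the circle $|z|^2=\nu$. Parseval's identity reads $\langle\|\sum_kz^k\xi_k\|^2\rangle_\nu=\sum_k\nu^k\|\xi_k\|^2$.

**Lemma A.1** (Return Function).

1. *$(1-|z|^2)\Lambda\Lambda^\dagger=P-SS^\dagger$. In particular, $\|S\|\le1$ and $\|\Lambda\|_F^2\le q/(1-|z|^2)$.*
2. *If $z_1=\varrho z$ with $0\le\varrho\le1$, then $\Lambda(z)\Lambda(z)^\dagger\ge\frac14\Lambda(z_1)\Lambda(z_1)^\dagger$.*
3. *For Haar-random $W$,*
$$\mathbb E\langle\|s\|^2\rangle_\nu=\frac1q\,\mathbb E\langle\|S\|_F^2\rangle_\nu\le\frac{8q}{d}\,\frac{\nu}{1-\nu}.$$

*Proof.* (1) Multiplying $\Lambda(\mathbb I-zWQ)=P$ on the right by $P$ and by $Q$ gives $\Lambda P=P$ and $\Lambda Q=z\Lambda WQ$. Hence $z\Lambda W=\Lambda Q+S$, where $S=SP$. Multiplying by the adjoint gives $|z|^2\Lambda\Lambda^\dagger=\Lambda\Lambda^\dagger-P+SS^\dagger$.

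(2) We have
$$\Lambda(z_1)=\Lambda(z)\big[\mathbb I-(z-z_1)WQ(\mathbb I-z_1WQ)^{-1}\big].$$
The bracket has norm at most $1+(|z|-|z_1|)/(1-|z_1|)\le2$.

(3) The equality holds because the law of $W$ is invariant under permutations of the port basis. Let $F(z)=\sum_{j\ge1}z^jPW^jP$. Insert $P+Q$ between consecutive factors of $W$, and group terms by the last intermediate $P$. This gives the renewal equation $F=S+SF$. Therefore $\|S\|_F=\|(P-S)F\|_F\le2\|F\|_F$.

The law of $W^j$ is invariant under unitary conjugation. An off-diagonal entry thus has mean square at most $1/(d-1)$. A diagonal entry has mean square $(d+\mathbb E|\mathrm{Tr}\,W^j|^2)/(d(d+1))$. Since $\mathbb E|\mathrm{Tr}\,W^j|^2=\min\{j,d\}$ for $j\ge1$ [22], both are at most $2/d$. So $\mathbb E\|PW^jP\|_F^2\le2q^2/d$, and Parseval's identity finishes the proof. ∎

### 2. Polynomials in a random matrix

Here a polynomial is a polynomial in the matrix entries and not in their conjugates. A $d\times d$ matrix acts on the first factor of a tensor product.

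**Lemma A.2** (Output Spreading). *Let $V$ be Haar-random. Let $\psi(V)\in\mathbb C^d\otimes\mathbb C^{d'}$ be a homogeneous polynomial of degree $t$, with $d'$ arbitrary. For every $\Gamma\ge0$ on $\mathbb C^d$,*
$$\mathbb E\|\Gamma^{1/2}V\psi\|^2\le2(t+1)\,\frac{\mathrm{Tr}\,\Gamma}{d}\;\mathbb E\|\psi\|^2 .$$

*Proof.* By linearity and Haar invariance, take $\Gamma=|1\rangle\langle1|$. The claim is trivial for $t>d/2$, so let $t\le d/2$.

Split $\psi$ into components that are homogeneous in each row of $V$. Multiplying the rows by independent random phases removes all cross terms on both sides. It therefore suffices to treat one component.

This component depends on at most $t$ rows other than the first. Condition on those rows. The first row $u$ is then uniform on the unit sphere of a subspace of dimension $b\ge d-t$, and $\psi$ is homogeneous in $u$ of some degree $k\le t$.

On this sphere, a degree-$k$ form with symmetric coefficient tensor $\Theta$ has mean square $\|\Theta\|^2/\binom{b+k-1}{k}$. The coefficient tensor of $\langle1|V\psi=\sum_xu_x\psi_x(u)$ is obtained from that of $\psi$ by projecting the index $x$ onto the subspace and symmetrizing. Neither step increases the norm. The ratio of mean squares is thus at most
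$$\binom{b+k-1}{k}\Big/\binom{b+k}{k+1}=\frac{k+1}{b+k}\le\frac{2(t+1)}{d}.\qquad∎$$

Let $G$ be a $d\times d$ matrix of independent centred complex Gaussians with $\mathbb E|G_{yx}|^2=1/d$. The next comparison is one direction of the approximate Haar twirl of Ref. [23].

**Lemma A.3** (Gaussian Comparison). *For a homogeneous polynomial $f$ of degree $N$ and Haar-random $U$,*
$$\mathbb E|f(G)|^2\le e^{N^2/2d}\,\mathbb E|f(U)|^2 .$$

*Proof.* Write $f(X)=\sum_\mu\mathrm{Tr}[\pi_\mu(X)\Theta_\mu]$, where $\pi_\mu$ are the inequivalent irreducible blocks of $X^{\otimes N}$. Since $UG$ has the law of $G$, Schur orthogonality gives
$$\mathbb E|f(G)|^2=\sum_\mu\frac{\mathbb E\|\pi_\mu(G)\Theta_\mu\|_F^2}{\dim\pi_\mu},\qquad\mathbb E|f(U)|^2=\sum_\mu\frac{\|\Theta_\mu\|_F^2}{\dim\pi_\mu}.$$
By Wick's formula, $\mathbb E(G^\dagger G)^{\otimes N}$ is the sum of the permutation operators $\sigma\in S_N$ with weights $d^{\,\mathrm{cycles}(\sigma)-N}$. The weights sum to $\prod_{j<N}(1+j/d)\le e^{N^2/2d}$. This bounds the norm of every block $\mathbb E\,\pi_\mu(G)^\dagger\pi_\mu(G)$. ∎

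Partial transposition has been used before for purity lower bounds [24, 25]. Here it controls a memory that is never reset, together with outputs that are fed back into the black box.

**Lemma A.4** (One Query). *Let $\psi(G)\in\mathbb C^d\otimes\mathbb C^K$ be a homogeneous polynomial of degree $t$, and let $\sigma=\mathbb E\,\psi\psi^\dagger$. Then*
$$\big\|\mathbb E\,G\psi\psi^\dagger G^\dagger-(\mathcal N_1\otimes\mathrm{id})(\sigma)\big\|_1\le\frac{2(t+K)}{d}\,\mathrm{Tr}\,\sigma ,$$
*where $\mathcal N_1$ is the completely depolarizing channel.*

*Proof.* Write $\psi_{xi}=\sum_{\alpha}\Psi_{xi\alpha_1\dots\alpha_t}G_{\alpha_1}\cdots G_{\alpha_t}$, with $\Psi$ symmetric in the (row, column) pairs $\alpha_j$. View $\Psi$ as a vector on the system $\mathsf A$, the ancilla $\mathsf M$, and row and column registers $\mathsf R_j,\mathsf C_j$. Then $\mathrm{Tr}\,\sigma=t!\,d^{-t}\|\Psi\|^2$.

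Fix a Hermitian $O$ with $\|O\|\le1$, and apply Wick's formula to
$$\mathbb E\langle G\psi|O|G\psi\rangle=\sum O_{y'i',yi}\;\mathbb E\big[\overline{G_{y'x'}\psi_{x'i'}}\;G_{yx}\psi_{xi}\big].$$
The pairings that join the two displayed factors of $G$ contribute $\mathrm{Tr}[O(\mathcal N_1\otimes\mathrm{id})(\sigma)]$. Each of the other $t\cdot t!$ pairings contributes
$$d^{-t-1}\sum O_{y'i',yi}\,\overline{\Psi_{x'i'(y,x)\alpha_2\dots\alpha_t}}\;\Psi_{xi(y',x')\alpha_2\dots\alpha_t}.$$
By symmetry, their total is $t!\,d^{-t-1}\langle\Psi|Z|\Psi\rangle$, where
$$Z=\sum_{j=1}^tZ_j,\qquad Z_j=\mathrm{SWAP}_{\mathsf A\mathsf C_j}\otimes Y_j^{\top_{\mathsf M}} .$$
Here $Y_j$ is $O^\top$ acting on $\mathsf R_j\mathsf M$, and $\top_{\mathsf M}$ is partial transposition. It remains to show $\|Z\|\le\theta:=2(t+K)$.

View the $Y_j$ as $K\times K$ block matrices. Blocks belonging to different $j$ commute. Hence, for distinct indices,
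$$Y_{j_1}^{\top_{\mathsf M}}\cdots Y_{j_\ell}^{\top_{\mathsf M}}=(Y_{j_\ell}\cdots Y_{j_1})^{\top_{\mathsf M}} .$$
Transposing a $K$-dimensional factor increases the operator norm by at most a factor $K$. So every product of distinct $Z_j$ has norm at most $K$.

Expand $Z^p$ into words, and cut each word greedily into maximal blocks without a repeated index. Suppose the block lengths are $\ell_1,\dots,\ell_b$. The first index of each later block must occur in the preceding block, so there are at most $t^{p-b+1}\ell_1\cdots\ell_{b-1}$ such words. Each has norm at most $K^b$. Since $Z$ is Hermitian,
$$\Big(\frac{\|Z\|}{\theta}\Big)^p\le t\sum_{b\ge1}\Big(\sum_{\ell\ge1}\frac{K\ell\,t^{\ell-1}}{\theta^{\ell}}\Big)^b=t\sum_{b\ge1}\Big(\frac{K\theta}{(\theta-t)^2}\Big)^b\le t .$$
The last step uses $(\theta-t)^2=t^2+2K\theta$. Letting $p\to\infty$ gives $\|Z\|\le\theta$. ∎

## Appendix B: Upper Bounds

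### 1. Depolarizing noise: the lower bound in Lemma 1

Put $a=q/d\le1$. By continuity, assume $0<\lambda<1$. We first replace $T$ by an independent random cap $\tau$ with $\Pr[\tau\ge t]=\kappa^{t-1}$, where $\kappa=1-a/16$. Set
$$\nu=\kappa(1-\lambda),\qquad\zeta=\frac1{64000},\qquad\frac{\nu_*}{1-\nu_*}=\frac{\zeta}{a},\qquad\nu_1=\min\{\nu,\nu_*\}.$$

Fix $W$. Let $\omega_t$ be the ancilla state at the start of round $t$, with trace equal to the probability that this round is run. Put $\omega=\sum_t\omega_t$ and
$$n_0=a\langle0|\omega|0\rangle,\qquad n_1=a\,\mathrm{Tr}\,P\omega .$$
These are the rescaled expected numbers of rounds begun with an empty and a full ancilla. Also put
$$\beta=\langle\|s\|^2\rangle_\nu,\qquad\beta_1=\langle\|s\|^2\rangle_{\nu_1},\qquad b_1=\langle\|S\|_F^2\rangle_{\nu_1}/q .$$

*A good event.* The block of the joint state with empty ancilla starts at $|1\rangle\langle1|$ and evolves by
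$$\mathcal T(X)=\kappa\,Q\,\mathcal N_W(\mathcal N_\lambda(X))\,Q .$$
Thus $n_0=a\sum_{k\ge0}\mathrm{Tr}\,\mathcal T^k(|1\rangle\langle1|)$. The map $\mathcal T$ is positive and $P+\mathcal T(\mathbb I)\le\mathbb I$, so induction gives $\sum_k\mathcal T^k(P)\le\mathbb I$. Symmetry among the $q$ port vectors now gives $\mathbb E\,n_0\le1$. This is a form of the mean return time bound of Refs. [18–20].

Lemma A.1(3) gives $\mathbb E(\beta_1+b_1)\le16\zeta$. By Markov's inequality, with probability at least $1/2$,
$$n_0\le4,\qquad\beta_1+b_1\le10^{-3}.\tag{B1}$$
Assume this from now on.

*Evolution after the last fault.* Suppose the state just before an instrument is $x\otimes m$, where $m=m_0|0\rangle+m'$ and $m'$ lies in the port. By induction from Eq. (2), $k$ further noiseless rounds give
$$(WM_\circ)^k(x\otimes m)=(WQ)^kx\otimes m+m_0\sum_{j=0}^{k-1}(WQ)^{k-j-1}W|1\rangle\otimes P(WQ)^jx .$$
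Let $\xi_k$ be the projection of this vector by $P\otimes P$. Then
$$\xi(z):=\sum_kz^k\xi_k=\Lambda(z)x\otimes m'+m_0\,s(z)\otimes\Lambda(z)x .\tag{B2}$$
Antisymmetry gives
$$M_-\xi(z)=M_-\big(\Lambda(z)x\otimes h_m(z)\big),\qquad h_m(z)=m'-m_0s(z).$$

A fault in round $t$ leaves the state $\lambda\,(\mathbb I/d)\otimes\omega_t$. Surviving the cap for $k$ further rounds without a fault has weight $\nu^k$. Write $\omega=\sum_mmm^\dagger$ and sum over the position of the last fault. The flag probability for this $W$ is
$$R_W=\frac\lambda d\sum_m\Big\langle\mathrm{Tr}\big[M_-(\Lambda\Lambda^\dagger\otimes h_mh_m^\dagger)\big]\Big\rangle_\nu .\tag{B3}$$

*Bounding the flag probability.* For $X$ supported on the port,
$$\mathrm{Tr}[M_-(X\otimes hh^\dagger)]=\tfrac12\big(\|h\|^2\,\mathrm{Tr}X-\langle h|X|h\rangle\big),$$
and this is monotone in $X$. Let $z_1=z\sqrt{\nu_1/\nu}$. By Lemma A.1(1,2) and $q-1\ge q/2$, the trace in Eq. (B3) is at least
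$$\frac{q}{8(1-\nu_1)}\Big(\frac12-\frac{\|S(z_1)\|_F^2}{q}\Big)\|h_m(z)\|^2 .$$

Let $H(z)=a\sum_m\|h_m(z)\|^2$. Since $\|s\|\le1$, we have $H\le2(n_0+n_1)$. Since $\langle s\rangle_\nu=s(0)=0$, the cross terms average to zero, and $\langle H\rangle_\nu=n_1+\beta n_0$. Therefore
$$R_W\ge\frac{\lambda\,\Xi}{8(1-\nu_1)},\qquad\Xi:=\tfrac12(n_1+\beta n_0)-2b_1(n_0+n_1).\tag{B4}$$
We show that $\Xi\ge\zeta/400$.

*Case $\beta\le1/100$.* The trial ends either by an outcome $\pm$ or by reaching the cap. There are three contributions.

- With no fault, Eq. (B2) applies with $x=W|1\rangle$ and $m=|0\rangle$, and gives $\xi=s\otimes s/z$. The probability of stopping this way is $(1-\lambda)\langle\|s\|^4\rangle_\nu/\nu\le\beta/\kappa$.
- By Eq. (B2) and Lemma A.1(1), the probability of stopping after a fault is at most $\frac{2\lambda}{1-\nu}(n_1+\beta n_0)\le2(n_1+\beta n_0)$.
- The probability of reaching the cap without stopping is $\frac{1-\kappa}{\kappa}\sum_{t\ge2}\mathrm{Tr}\,\omega_t\le(n_0+n_1)/15$.

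Hence
$$1\le\tfrac{16}{15}\beta+2(n_1+\beta n_0)+\tfrac1{15}(n_0+n_1).$$
With Eq. (B1), this forces $n_1\ge0.3$. Then $\Xi\ge0.498\cdot0.3-0.008>0.1$.

*Case $\beta>1/100$.* Now $\beta>\beta_1$, so $\nu>\nu_1=\nu_*$. Count only faultless histories, and use $\|(QW)^k|1\rangle\|^2=1-\sum_{j\le k}\|s_j\|^2$. This gives
$$n_0\ge a\sum_{k\ge0}\nu_*^k\Big(1-\sum_{j\le k}\|s_j\|^2\Big)=a\,\frac{1-\beta_1}{1-\nu_*}\ge0.999\,\zeta .$$
Hence $\Xi\ge(0.005-0.002)\,n_0\ge\zeta/400$.

Finally, $1-\nu_1\le\lambda+a/\zeta$. Equations (B1) and (B4) therefore give $\mathbb E\,R_W\ge c_1\min\{1,\lambda/a\}$ for an absolute constant $c_1>0$.

*Returning to a fixed cap.* The flag probability is nondecreasing in the cap. With a cap $\tau\ge1/a$, it is at most $\min\{1,\lambda\tau\}\le a\tau\min\{1,\lambda/a\}$. For $T=\lceil C/a\rceil$,
$$\mathbb E\big[a\tau\,\mathbf 1_{\tau>T}\big]=\kappa^T(aT+16)\le(C+17)\,e^{-C/16}.$$
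Choose $C$ to make this at most $c_1/2$. Then $R(\lambda)\ge\frac{c_1}2\min\{1,\lambda/a\}$. Since $aT\le C+1$, Eq. (3) follows with $c=c_1/(2C+2)$. ∎

### 2. Arbitrary noise: facts (a)–(c)

*Normal form and fact (c).* We use a polar decomposition of the channel, in the spirit of Ref. [26]. Let $U$ attain the maximum defining $\iota$, and write the Kraus operators of $\mathcal B$ as $UJ_j$. Mix them unitarily so that $\mathrm{Tr}J_0\ge0$ and $\mathrm{Tr}J_j=0$ for $j\ge1$.

Optimality of $U$ gives $|\mathrm{Tr}XJ_0|\le\mathrm{Tr}J_0$ for every unitary $X$. Hence $0\le J_0\le\mathbb I$. Put
$$D=\mathbb I-J_0,\qquad\Gamma=\sum_{j\ge1}J_j^\dagger J_j=\mathbb I-J_0^2\ge D,\qquad r=\mathrm{Tr}\,\Gamma/d .$$
We have $1-\iota=(\mathrm{Tr}J_0/d)^2$, which lies between $(1-r)^2$ and $1-r$. So $\iota/2\le r\le\iota$. Fact (c) follows from
$$d_\diamond(\mathcal B,\mathcal N_U)\le2\|D\|+\|\Gamma\|\le3dr .$$

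*Fact (a).* Let the trial run all $T$ rounds, and store the instrument outcomes coherently. Flagging is then a projector $\Pi$ on the stored outcomes, requiring that the first outcome other than $\circ$ be $-$. Note that $W=VUV'$ is independent of $V'$.

Let $\tilde\Phi_t$ be the direct sum, over $j\ge1$, of the final vectors with $J_j$ in round $t$ and $J_0$ in every other round. Define $\Phi_t$ in the same way, with $\mathbb I$ in place of $J_0$. Different Kraus histories contribute nonnegative terms, so
$$\Pr[\text{flag}]\ge\sum_t\mathbb E\|\Pi\tilde\Phi_t\|^2\ge\frac12\sum_t\mathbb E\|\Pi\Phi_t\|^2-\sum_t\mathbb E\|\tilde\Phi_t-\Phi_t\|^2 .\tag{B5}$$

For the first sum, fix $W$ and average over $V'$. This twirls the map $\rho\mapsto\sum_{j\ge1}J_j\rho J_j^\dagger$. Its Kraus operators are traceless, so the twirl is $r(d^2\mathcal N_1-\mathrm{id})/(d^2-1)$. The identity term produces no flag. The flag probabilities for a single fault, summed over its position, add up to $R'(0)$. By Lemma 1,
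$$\sum_t\mathbb E\|\Pi\Phi_t\|^2=\frac{rd^2}{d^2-1}R'(0)\ge crT .$$

For the second sum, follow the two evolutions round by round. Let $\chi$ and $\chi+e$ be their vectors on entering the noise. In a round other than $t$, the difference becomes $(\mathbb I-D)e-D\chi$. Convexity in an eigenbasis of $D$ gives an estimate of the type used in Ref. [27]:
$$\|(\mathbb I-D)e-D\chi\|^2\le\|e\|^2+\langle\chi|\Gamma|\chi\rangle .\tag{B6}$$
All operations between two applications of the noise are isometries.

For fixed $V$, both $\chi$ and $e$ have the form $V'\psi(V')$, with $\psi$ homogeneous of degree less than $T$. Lemma A.2 therefore gives
$$\mathbb E\langle v|\Gamma|v\rangle\le2Tr\,\mathbb E\|v\|^2\qquad\text{for }v\in\{\chi,e\}.\tag{B7}$$

Up to and including round $t$, the vector $V'^\dagger\chi$ is a unit vector depending only on $W$. So $\mathbb E\langle\chi|\Gamma|\chi\rangle=r$ in these rounds. By Eq. (B6), $\mathbb E\|e\|^2\le Tr$ on entering round $t$. After that round, $\mathbb E\|\chi\|^2=r$, and $\mathbb E\|e\|^2\le2T^2r^2$ by Eq. (B7). Each later round adds at most $2Tr^2$, by Eqs. (B6) and (B7). Thus $\mathbb E\|\tilde\Phi_t-\Phi_t\|^2\le4T^2r^2$.

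Equation (B5) now gives
$$\Pr[\text{flag}]\ge crT/2-4T^3r^2 .$$
If $\iota\le c/(16T^2)$, this is at least $crT/4\ge c\iota T/8$.

*Fact (b).* We use a partial swap test [12, 13] with an antisymmetric input. Partition the system basis into blocks of size $q$ and at most one smaller block. Draw $V,V'$, and let $\mathcal W=\mathcal N_V\circ\mathcal B\circ\mathcal N_{V'}$.

1. Prepare $\phi=(|12\rangle-|21\rangle)/\sqrt2$ on the system and ancilla. Apply $\mathcal W$ to the system and measure its block.
2. Exchange the content of that block with the content of the ancilla. Apply $\mathcal W$ again.
3. Measure whether the system is in the same block and the two outputs are symmetric. If so, flag.

The flag probability is $\mathrm{Tr}[\Pi'\,\mathcal W^{\otimes2}(\phi\phi^\dagger)]$, where $\Pi'$ projects onto the direct sum of the symmetric squares of the blocks. It vanishes for a unitary channel.

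Let $\Pi_\pm$ be the symmetric and antisymmetric projectors on $\mathbb C^d\otimes\mathbb C^d$. Averaging over $V'$ replaces the input by $\Pi_-/\binom d2$. Averaging over $V$ replaces $\Pi'$ by $\Pi_+\,\mathrm{Tr}\,\Pi'/\binom{d+1}2$. The full blocks cover at least $d/2$ basis vectors, so $\mathrm{Tr}\,\Pi'/\binom{d+1}2\ge q/(2d)$.

Let $p=d^{-2}\sum_{i,j}|\mathrm{Tr}B_i^\dagger B_j|^2$ be the purity of the Choi state. Since $\mathrm{Tr}[\mathcal B(\mathbb I)^2]\ge d$,
$$\mathrm{Tr}[\Pi_+\mathcal B^{\otimes2}(\Pi_-)]=\tfrac14\big(d^2-d+\mathrm{Tr}[\mathcal B(\mathbb I)^2]-d^2p\big)\ge\tfrac14d^2(1-p).$$
The largest eigenvalue of the Choi state equals $\mathrm{Tr}B^\dagger B/d$ for some Kraus operator $B$, which has $\|B\|\le1$. Hence $p\le\|B\|_1/d\le\sqrt{1-\iota}\le1-\iota/2$. The flag probability is at least $\frac q{2d}\cdot\frac{1-p}2\ge q\iota/(8d)$. ∎

## Appendix C: Lower Bounds

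### 1. Bounded memory

We show that distinguishing a Haar-random unitary from $\mathcal N_1$ takes $\Omega(\min\{\sqrt d,d/K\})$ queries. These are instances of $H_0$ and $H_1$ in P1.1.

Fix the classical randomness of an $N$-query tester. By refining outcomes, we may assume that its initial state is pure, that each outcome has one Kraus operator, and that its final measurement has rank-one elements. For each record of outcomes, the unnormalized state after $t$ queries is then a homogeneous polynomial of degree $t$ in $U$.

Substitute $G$ for $U$ in these polynomials. Let $\sigma_t$ be the direct sum, over records, of the resulting density operators averaged over $G$. Let $\rho_t$ be the corresponding normalized classical–quantum state when the black box is $\mathcal N_1$. Put $e_t=\|\sigma_t-\rho_t\|_1$, so $e_0=0$.

Apply Lemma A.4 to each record. Since $\mathcal N_1$ and the instruments contract the trace norm,
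$$e_{t+1}\le e_t+\frac{2(t+K)}d\,\mathrm{Tr}\,\sigma_t\le e_t+\frac{2(t+K)}d(1+e_t).$$
Hence $e_N\le e^\eta-1$, where $\eta=(N^2+2NK)/d$. Applying Lemma A.3 to the amplitude of each rejecting record gives
$$\Pr_{\rm Haar}[\text{reject}]\ge e^{-\eta/2}\Big(\Pr_{\mathcal N_1}[\text{reject}]-e^\eta+1\Big).$$
This inequality survives averaging over the tester's randomness.

If $\eta\le1/6$ and the tester rejects $\mathcal N_1$ with probability at least $2/3$, the right side exceeds $0.44$. This contradicts $\delta\le1/3$. So $N^2+2NK>d/6$, which proves the claim. ∎

### 2. Unlimited memory

Take $U=\mathbb I$. Any $N$-query tester can be simulated from $N$ independent Bernoulli$(\lambda)$ bits that specify the faults. Data processing and Pinsker's inequality give
$$\frac29\le N\,D_{KL}(\lambda_1\|\lambda_2)\le N\,\frac{(\lambda_2-\lambda_1)^2}{\lambda_2(1-\lambda_2)} .$$
Thus $N=\Omega(\varepsilon_2/(\varepsilon_2-\varepsilon_1)^2)$, and $N=\Omega(1/\varepsilon)$ for standard testing. Reference [5] obtains the same Bernoulli bound for individual measurements. Since $\iota(\mathcal N_\lambda)=\lambda(1-d^{-2})$, the bound $\Omega(1/\varepsilon)$ also holds for P2.1.

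For P2.2, let $O_k=\mathbb I-2|k\rangle\langle k|$ and
$$\mathcal E_k(\rho)=(1-\varepsilon/2)\rho+(\varepsilon/2)\,O_k\rho\,O_k .$$
Distinguishing the identity from an unknown $\mathcal E_k$ takes $\Omega(d/\varepsilon)$ queries with any coherent strategy [27]; see also Lemma 3.3 of Ref. [4]. For $j\ne k$, the channel $\mathcal E_k$ maps $(|k\rangle+|j\rangle)/\sqrt2$ to a state with largest eigenvalue $1-\varepsilon/2$. That state is at least $\varepsilon$ from every pure state in trace norm. So $\mathcal E_k$ is $\varepsilon$-far from every unitary channel, and the bound applies to P2.2. ∎

### 3. Individual measurements

Related bounds for estimating the purity of states appear in Refs. [13, 15, 28]. The argument below also allows adaptively chosen entangled inputs and the endpoint $\varepsilon_1=0$.

Fix the tester's randomness and $0<\lambda\le2/3$. Given the earlier outcomes, query $t$ has an input $\rho$ with ancilla marginal $\rho'$, and a POVM $\{E_y\}$. Its outcome has probability
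$$p_t(y)=\mathrm{Tr}\,E_y\sigma,\qquad\sigma=(1-\lambda)U\rho U^\dagger+\lambda\,(\mathbb I/d)\otimes\rho' .$$
If $p_t(y)=0$, then it vanishes for all $U$ and $\lambda$, and we discard that outcome.

Let $X_1,\dots,X_{d^2}$ be an orthonormal basis of Hermitian matrices, so that $\sum_kX_kYX_k=\mathrm{Tr}(Y)\,\mathbb I$. Let $\partial_k$ be the derivative along $U\mapsto e^{iuX_k}U$ at $u=0$. Then $\partial_k\sigma=i[X_k,\sigma]$, and
$$\sum_k\partial_k^2\,p_t=2d(1-\lambda)\,\partial_\lambda p_t .$$
Let $p=\prod_tp_t$ be the probability of a whole record, and let $g_t=(\partial_kp_t/p_t)_k\in\mathbb R^{d^2}$. The product rule gives
$$\sum_k\partial_k^2\,p=2d(1-\lambda)\,\partial_\lambda p+2p\,\Sigma,\qquad\Sigma=\sum_tg_t\cdot\sum_{j<t}g_j .$$
The left side has Haar average zero. So $\bar p=\mathbb E_U\,p$ satisfies
$$\partial_\lambda\bar p=-\frac{\mathbb E_U[p\,\Sigma]}{d(1-\lambda)} .\tag{C1}$$

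For fixed $U$, the vectors $g_t$ are martingale differences under $p$. For Hermitian $X$, the Cauchy–Schwarz inequality gives
$$\sum_y\frac{|\mathrm{Tr}\,E_y[X,\sigma]|^2}{\mathrm{Tr}\,E_y\sigma}\le4\,\mathrm{Tr}\,X^2\sigma .$$
So the conditional covariance of $g_t$ has operator norm at most $4$ and trace at most $4d$. Using orthogonality of martingale differences twice,
$$\mathbb E_p\,\Sigma^2\le4\sum_t\mathbb E_p\Big\|\sum_{j<t}g_j\Big\|^2\le8dN^2 .$$

Equation (C1) now gives $\|\partial_\lambda\bar p\|_1\le3\sqrt8\,N/\sqrt d\le9N/\sqrt d$. A correct tester has $\|\bar p_{\lambda_2}-\bar p_{\lambda_1}\|_1\ge2/3$. Integrating over $\lambda$, and using $\lambda_2-\lambda_1\le\frac23(\varepsilon_2-\varepsilon_1)$, we obtain
$$N\ge\frac{\sqrt d}{9(\varepsilon_2-\varepsilon_1)} .\qquad∎$$
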